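\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Totally geodesic Wasserstein statistical manifolds]{The metrics of totally geodesic Wasserstein statistical manifolds of positive symmetric densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

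\begin{abstract}
We study parametric statistical models on $\bR^n$ that are totally geodesic in the $L^2$-Wasserstein space. The densities are smooth and positive, and their velocity potentials are smooth with finite energy. For centrally symmetric densities, and more generally when the optimal maps respect a choice of centre, we determine all possible metric tensors, in every dimension and for any number of parameters. Locally, each is the product of a flat metric and the metric of a Gaussian model whose covariances fill the positive cone of a Jordan algebra of symmetric matrices. The Gaussian formula for the Wasserstein distance is therefore, in suitable local parameters, the only one that occurs. Along each simple factor of rank at least three, the optimal maps are affine. The proof shows that the Hessian of the squared distance is a rational function, and uses it to continue the metric up to the parameters at which the transport degenerates. An example on an annulus shows that positivity cannot be dropped. We leave open whether a centre always exists.
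\end{abstract}

\maketitle

\section{Introduction}
Many problems in statistics and learning ask for the member of a parametric family $\{\rho_\theta\}_{\theta\in\Theta}$ that is closest to a target density. Natural gradient methods \cite{Amari} solve them with the help of a Riemannian metric on $\Theta$ adapted to the loss. For the Wasserstein loss $\frac12W_2(\rho_\theta,\rho^*)^2$, Chen and Li \cite{ChenLi} obtained such a metric by pulling back Otto's metric tensor \cite{Otto}; see \cite{LM} for discrete sample spaces. They called the result a Wasserstein statistical manifold, and proved on the line that its natural gradient descent is asymptotically Newton's method.

The geodesic distance $d_W$ of this manifold satisfies $d_W\geq W_2$. The model is \emph{totally geodesic} if equality holds for nearby parameters. These are the models in which the Newton property becomes exact: for a nearby target $\rho_{\theta^*}$ the natural gradient is $-\log_\theta\theta^*$, and one unit geodesic step reaches the minimizer. They also inherit every displacement convexity inequality of the density space, which explains their use in variational inference \cite{Lambert,Radial}. Chen and Li single out the Gaussian family as the exception to the rule that models are not totally geodesic, and they test mixture and Gamma families numerically. This raises the question of which other metric tensors a totally geodesic model can carry.

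In this paper, we answer the question for regular models of positive, centrally symmetric densities on $\bR^n$. Regularity is specified in Assumption \ref{as:reg}. Symmetry is used only to provide a \emph{centre}, that is, a point $c(\theta)$ for each density such that the optimal maps send centres to centres. Theorem \ref{thm:main} shows that such a model has local parameters $(\mu,\Sigma)$ in which
\begin{equation}\label{eq:bures}
W_2(\rho_\theta,\rho_{\theta'})^2=|\mu-\mu'|^2+\tr\Big(\Sigma+\Sigma'-2\big(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{1/2}\Big).
\end{equation}
Here $\mu$ varies in an open subset of $\bR^k$, and $\Sigma$ varies in an open set of positive definite elements of a Jordan algebra of symmetric matrices of size at most $n$. These parameters need not be the mean and covariance of $\rho_\theta$. We assume no analyticity, no closure of the family under a transformation group, and no particular form of the densities or the maps. Theorem \ref{thm:affine} adds that along a simple factor of rank at least three the optimal maps must be affine.

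The proof has three steps. First, the Hessian of $\frac12d_W^2$ is a rational function in normal coordinates, so the metric continues far beyond the given parameter set. Second, we linearize the transport at the centre. The linearized maps become singular along hypersurfaces of the continued manifold, which we call walls. Comparing Jacobi fields at the walls shows that certain vector fields on $\Theta$ commute. Third, these fields integrate to the coordinate $\Sigma$. For Gaussians, they generate the addition of independent Gaussian noise.

In the literature, the standard examples are of two kinds. Gaussian, elliptical and related location-scatter families are studied in \cite{Gelbrich,Takatsu,BJL,ABCM}. Flat families come from compatible transport maps, such as coordinatewise or radial ones \cite{BLL,PZ,LiZhao,Radial}. Submanifolds that need not be totally geodesic are treated in \cite{Hamm,CL}, and the holonomy of optimal transport in \cite{AG}. In contrast to these works, we prove a converse statement. Our list has a counterpart in information geometry: by Jensen's theorem \cite{Jensen}, Jordan algebras also describe the Gaussian models that are linear in both the covariance and its inverse. Among our tools, the curvature formula \eqref{eq:otto} is Otto's, and the radial field reflects the cone structure of \cite{TY}. Families of Jacobi fields with vanishing Wronskians are a standard device for Riemannian foliations \cite{Wilking}, where Jordan algebras arise from quadratic invariants \cite{MR}.

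The paper is organized as follows. Section \ref{sec:review} fixes the setting. Section \ref{sec:tg} treats totally geodesic models without assuming a centre. Section \ref{sec:centre} proves the classification. Section \ref{sec:ex} gives examples, including a non-Gaussian metric carried by densities on an annulus, and section \ref{sec:disc} discusses what remains open.

\section{Review of Wasserstein Statistical Manifolds}\label{sec:review}
A statistical model is a family of probability densities $\rho_\theta=\rho(\cdot,\theta)$ on $\bR^n$, indexed by a $d$-dimensional manifold $\Theta$. The symbol $\nabla$ always acts on the sample variable $x$. We work with a jointly smooth version of the setting of \cite{ChenLi}.

\begin{assumption}\label{as:reg}
The function $\rho$ is smooth and positive on $\bR^n\times\Theta$, and each $\rho_\theta$ has a finite second moment. For $X\in T_\theta\Theta$, the equation
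\[-\nabla\cdot(\rho_\theta\nabla\Phi_X)=d_X\rho\]
has a solution that is linear in $X$ and jointly smooth in $(x,\theta)$, with $v_X:=\nabla\Phi_X\in L^2(\rho_\theta)$. The tensor $g(X,Y)=\int v_X\cdot v_Y\,\rho_\theta\,dx$ is a smooth Riemannian metric.
\end{assumption}

\begin{definition}
The model is \emph{totally geodesic} if every point of $\Theta$ has a neighborhood on which the geodesic distance $d_W(\theta,\theta')$ of $g$ equals $W_2(\rho_\theta,\rho_{\theta'})$. A \emph{centre} of such a model is a map $c:\Theta\to\bR^n$ such that, for nearby $\theta,\theta'$, the optimal map from $\rho_\theta$ to $\rho_{\theta'}$ sends $c(\theta)$ to $c(\theta')$.
\end{definition}

These optimal maps are smooth by Proposition \ref{prop:lines} below. If each $\rho_\theta$ is symmetric about a point $c(\theta)$, then $c$ is a centre, by uniqueness of optimal maps.

Let $\Sym(m)$ be the space of real symmetric $m\times m$ matrices, with the inner product $\langle M,N\rangle=\tr(MN)$. For centred Gaussians with covariance $\Sigma$, the metric and the geodesics are \cite{Takatsu,ChenLi}
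\begin{equation}\label{eq:gauss}
g(\dot\Sigma,\dot\Sigma)=\tr(S\Sigma S),\qquad \Sigma(t)=(I+tS)\Sigma(I+tS),\qquad\text{where }\dot\Sigma=S\Sigma+\Sigma S.
\end{equation}
A \emph{Jordan algebra} will mean a subspace $\cJ\subset\Sym(m)$ that contains $I$ and is closed under squaring. It is then closed under $L_MN:=\frac12(MN+NM)$ and under $MNM$. By \eqref{eq:gauss}, the cone $\cJ_+$ of its positive definite elements is a totally geodesic Gaussian model. We always give $\cJ_+$ this metric.

We use the following facts from \cite[Chapters III--V]{FK}. A Jordan algebra is a direct sum of simple ones. Every element of a simple algebra of rank $\ell$ is a combination of $\ell$ mutually orthogonal primitive idempotents $c_i$ with sum $I$. The primitive idempotents form a connected analytic manifold, whose tangent space at $\Pi$ is the $\frac12$-eigenspace of $L_\Pi$. For $\ell\geq2$, the subalgebras $\cJ_{ij}=(c_i+c_j)\cJ(c_i+c_j)$, $i\neq j$, span $\cJ$. Each is a \emph{spin factor}: it has dimension at least three, and two of its elements commute only if they are linearly dependent modulo its unit.

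\section{Totally Geodesic Models}\label{sec:tg}
In this section and the next, the model is totally geodesic and satisfies Assumption \ref{as:reg}. Our statements are local, so we take $\Theta$ to be a sufficiently small convex ball. We write $S_X=\nabla^2\Phi_X$.

\subsection{Particle trajectories}
\begin{proposition}\label{prop:lines}
Let $\gamma(t)=\exp_\theta(tX)$. The optimal map from $\rho_\theta$ to $\rho_{\gamma(t)}$ is $x\mapsto x+tv_X(x)$. Moreover, $\sup_x\|S_X(x)\|\leq C|X|$, and
\begin{equation}\label{eq:lines}
v_{\gamma'(t)}(x+tv_X(x))=v_X(x),\qquad S_{\gamma'(t)}(x+tv_X(x))=S_X(x)(I+tS_X(x))^{-1}.
\end{equation}
\end{proposition}
\begin{proof}
The field $v_{\gamma'(t)}$ is smooth and has finite energy. By \cite[Proposition 8.1.8]{AGS}, its flow $x_t$ exists for almost every initial point and carries $\rho_\theta$ to $\rho_{\gamma(t)}$. Hence
\[W_2(\rho_\theta,\rho_{\gamma(1)})^2\leq\int|x_1-x_0|^2\rho_\theta\leq\int\!\!\int_0^1|\dot x_t|^2\,dt\,\rho_\theta=|X|^2.\]
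The two ends are equal. So almost every trajectory has constant velocity, and the flow is optimal. Continuity gives the first identity for all $x$. Optimal maps are monotone, so $I\pm S_X\geq0$ for all small $X$, which gives the bound. The second identity is the $x$-derivative of the first.
\end{proof}

We shrink $\Theta$ so that $\|S_X\|\leq\frac12$ whenever $X=\log_\theta\theta'$. Along any curve $\theta(s)$, the equation $\dot x=v_{\dot\theta}(x)$ now defines diffeomorphisms that transport the densities.

Let $\partial_X$ be the Levi-Civita derivative in $\theta$ at fixed $x$, and let $R$ be the curvature tensor. The derivative along trajectories is $D_X=\partial_X+v_X\cdot\nabla$. Define
\[A_{XY}:=(D_Xv)_Y=(\partial_Xv)_Y+S_Yv_X.\]
Let $\cV\subset L^2(\rho_\theta;\bR^n)$ be the closed subspace of fields $\xi$ with $\nabla\cdot(\rho_\theta\xi)=0$. Every smooth gradient in $L^2(\rho_\theta)$ is orthogonal to $\cV$, as one sees by truncating its potential and then cutting off in $x$.

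\begin{proposition}\label{prop:A}
The tensor $A$ is antisymmetric, and $A_{XY}$ is the orthogonal projection of $S_Yv_X$ onto $\cV$. On functions, $[D_X,D_Y]-D_{[X,Y]}=2A_{XY}\cdot\nabla$. Finally,
\begin{equation}\label{eq:DA}
(D_XA)_{XY}=-2S_XA_{XY}-v_{R(Y,X)X}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:lines}, $A_{XX}=0$. In coordinates, $[D_i,D_j]=(A_{ij}-A_{ji})\cdot\nabla$, which is the commutator formula. The equality of the mixed derivatives of $\rho$ in $\theta_i,\theta_j$ gives $\nabla\cdot(\rho A_{ij})=0$. The Ricci identity reads
\[(D_XA)_{YZ}-(D_YA)_{XZ}=2S_ZA_{XY}-v_{R(X,Y)Z},\]
and $Z=X$ gives \eqref{eq:DA}.

For $Y$ parallel along $\gamma$, put $w_Y(t)=v_Y(x+tv_X(x))$, where $v_Y$ is taken at $\gamma(t)$. Then \eqref{eq:DA} becomes
\begin{equation}\label{eq:w}
w_Y''+2S_X(I+tS_X)^{-1}w_Y'+w_{R(Y,\gamma')\gamma'}=0.
\end{equation}
The coefficients are bounded uniformly in $x$, and $|w_Y(t)|\leq C(1+|x|)|Y|$. So $A_{XY}=w_Y'(0)$ has at most linear growth, and it lies in $\cV$. The difference $A_{XY}-S_Yv_X=(\partial_Xv)_Y$ is a gradient in $L^2(\rho_\theta)$, and is therefore orthogonal to $\cV$.
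\end{proof}

\subsection{The Hessian of the distance}
Fix $\theta$ and put $V=T_\theta\Theta$. Define the symmetric operator $H(X)$ by
\[I-H(X)=\Hess_\theta\tfrac12d_W(\cdot,\exp_\theta X)^2.\]

\begin{proposition}\label{prop:H}
The function $H$ is rational on $V$. For each $X\in V$ there are finitely many real numbers $\alpha$, and nonzero linear maps $a_\alpha:V\to\cV$ whose values are smooth fields, such that
\begin{align}
H(tX)&=\sum_\alpha\frac{t^2}{1+t\alpha}\,a_\alpha^*a_\alpha,\label{eq:H}\\
(I+tS_X)\sum_\alpha\frac{t}{1+t\alpha}\,a_\alpha Y&=tA_{YX}+v_{H(tX)Y}\label{eq:Xi}
\end{align}
for all $Y\in V$ and all real $t$ that are not poles of \eqref{eq:H}.
\end{proposition}
\begin{proof}
Let $X$ be small and $\theta_1=\exp_\theta X$. Take a curve $\theta(s)$ from $\theta$ with velocity $Y$. Let $T_s$ be the particle flow from $\theta$ to $\theta(s)$, followed by the optimal map to $\rho_{\theta_1}$. Then $T_0^{-1}\circ T_s$ preserves $\rho_\theta$. The covariant derivative of $\log_{\theta(s)}\theta_1$ at $s=0$ is $H(X)Y-Y$. Differentiating $T_0^{-1}\circ T_s$ therefore gives
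\begin{equation}\label{eq:divfree}
\Xi(X):=(I+S_X)^{-1}\big(A_{YX}+v_{H(X)Y}\big)\in\cV.
\end{equation}
The map $Z\mapsto\nabla\cdot(\rho_\theta v_Z)$ is injective, since $g$ is positive definite. It remains injective after evaluation at $d$ suitable points of $\bR^n$. At these points, $\nabla\cdot(\rho_\theta\Xi(X))=0$ is a linear system for $H(X)Y$. Its coefficients are rational in $X$, and it is invertible at $X=0$. Thus $H$ is rational.

Now fix any $X$. Put $aY=A_{YX}$, and let $\hat S$ be the compression to $\cV$ of multiplication by $S_X$. It is bounded and self-adjoint. For small $t$ we have $(I+tS_X)\Xi(tX)=t\,aY+v_{H(tX)Y}$. Projecting onto $\cV$ gives $\Xi(tX)=t(I+t\hat S)^{-1}aY$. Pairing with $v_Z$ and using Proposition \ref{prop:A} gives
\[H(tX)=t^2a^*(I+t\hat S)^{-1}a.\]
This is rational in $t$, so the spectral measure of $\hat S$ at each $aY$ has finite support. Let $a_\alpha$ be the nonzero spectral components of $a$. Then \eqref{eq:H} and \eqref{eq:Xi} hold for small $t$. Each $a_\alpha Y$ is a linear combination of finitely many $\Xi(tX)$, so it is smooth. Both identities are rational in $t$, and the claim follows.
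\end{proof}

Comparing with the expansion $H(tX)=\frac{t^2}3R(\cdot,X)X+O(t^3)$ recovers Otto's formula
\begin{equation}\label{eq:otto}
g(R(Y,X)X,Y)=3\int|A_{XY}|^2\rho_\theta\,dx.
\end{equation}

Let $\hat\Theta_\theta\subset V$ be the set where the reduced denominator of $H$ does not vanish.

\begin{proposition}\label{prop:cont}
In normal coordinates at $\theta$, the metric is rational and extends to a positive definite analytic metric on $\hat\Theta_\theta$. For small $X$, a Jacobi field $J$ along $t\mapsto tX$ satisfies, in these coordinates,
\begin{equation}\label{eq:J1}
J(1)=(I-H(X))J(0)+J'(0).
\end{equation}
\end{proposition}
\begin{proof}
In a parallel frame write $J(t)=U_0(t)J(0)+U_1(t)J'(0)$. Then $I-H(tX)=tU_1^{-1}U_0$ and $d\exp_{tX}=U_1/t$. This proves \eqref{eq:J1}. Conservation of Wronskians gives $(U_1^{-1}U_0)'=-(U_1^TU_1)^{-1}$. So the matrix $G$ of the metric satisfies
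\[G(X)^{-1}=I-H(X)+\frac{d}{dt}\Big|_{t=1}H(tX)=I+\sum_\alpha\frac{a_\alpha^*a_\alpha}{(1+\alpha)^2}.\]
The middle expression is rational and regular on $\hat\Theta_\theta$, and the last is at least $I$.
\end{proof}

Points of $\hat\Theta_\theta$ need not represent densities. We use this set only through the following principle: an identity between rational expressions that holds on one open set holds wherever the expressions are defined.

\subsection{The radial field}
Since $g$ is analytic, the local de Rham theorem \cite[Chapters II and IV]{KN} splits $\Theta$ into a flat factor and non-flat factors whose holonomy is irreducible on every ball. We call the latter \emph{irreducible}. Each slice of this product is again a totally geodesic model. An irreducible factor has no nonzero parallel vector field, so a smooth function that is affine along its geodesics is constant.

Put $f(\theta)=\frac12\int|x|^2\rho_\theta\,dx$. By Proposition \ref{prop:lines}, $f(\exp_\theta X)=\frac12\int|x+v_X|^2\rho_\theta\,dx$. Hence $\Hess f=g$, and $E:=\grad f$ satisfies $\partial_XE=X$.

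\begin{proposition}\label{prop:radial}
If $\Theta$ is irreducible, there are a point $x_0$ and a nonzero orthogonal projection $Q$, both independent of $\theta$, such that $v_E(x)=Q(x-x_0)$ and $Qv_X=v_X$ for all $X$.
\end{proposition}
\begin{proof}
We have $R(X,E)E=0$, so $A_{XE}=0$ by \eqref{eq:otto}. Thus $\pi:=x-v_E$ satisfies $D_X\pi=0$. Let $N=I-S_E$ be its Jacobian. The commutator formula gives $NA_{XY}=0$. Differentiating $D_X\pi=0$ in $x$ gives $D_XN=-NS_X$. The left side is symmetric, so $N$ commutes with $S_X$. Applying $D_X$ to $NA_{XY}=0$ and using \eqref{eq:DA}, we find $Nv_{R(Y,X)X}=0$.

The tensor $\eta_Z=Nv_Z$ obeys $(D_X\eta)_Z=-S_X\eta_Z$. Therefore the subspaces $\{Z:\eta_Z\equiv0\}$ are preserved by parallel transport. They contain the vectors $R(Y,X)X$, so by irreducibility they are the whole tangent spaces. That is, $S_Ev_Z=v_Z$ for all $Z$.

Fix $\theta$ and write $v=v_E$, $S=S_E$. Integrating $Sv=v$ along the flow of $v$ gives
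\[v(x+sv(x))=(1+s)v(x),\qquad s\geq-1.\]
Its derivative is $S(x+sv(x))(I+sS(x))=(1+s)S(x)$. So $I+sS(x)$ is invertible for every $s>0$, and $\Phi_E$ is convex. The case $s=-1$ shows that $\pi$ is a smooth retraction onto $\{v=0\}$. This set is thus a closed convex submanifold without boundary, hence an affine subspace. On it, the Jacobian of $\pi$ is symmetric and idempotent, so $S$ is the orthogonal projection $Q$ onto the normal space. Differentiating the displayed identity at $s=-1$ gives $Qv(x)=v(x)$. Hence $\pi$ is the orthogonal projection onto the subspace.

Finally, $\partial_X\pi=D_X\pi-Nv_X=0$, and $Q\neq0$ because $Qv_X=v_X$.
\end{proof}

\section{Classification}\label{sec:centre}
Until Theorem \ref{thm:main}, we assume that $\Theta$ is irreducible and has a centre.

\subsection{Linearization at the centre}
Since $c(\exp_\theta X)=c(\theta)+v_X(c(\theta))$, the centre is affine along geodesics. So it is constant, and $v_X(c)=0$ for all $X$. The symmetric matrices $S_X(c)$, $X\in T\Theta$, preserve $\ran Q$. Choose a minimal nonzero subspace of $\ran Q$ that they all preserve, and identify it with $\bR^m$. Let $P_X$ be the restriction of $S_X(c)$ to it. Then $P$ is a one-form on $\Theta$ with values in $\Sym(m)$, and $P_E=I$. By \eqref{eq:lines},
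\begin{equation}\label{eq:ricc}
(\partial_XP)_X=-P_X^2,\qquad P_{\gamma'(t)}=F'(t)F(t)^{-1},\quad F(t)=I+tP_X.
\end{equation}

For an $m\times m$ matrix $M$, define a vector field $Z_M$ on $\Theta$ and a field $J_M$ along $\gamma$ by
\[g(Z_M,Y)=\tr(MP_Y),\qquad J_M(t)=Z_{F(t)MF(t)}(\gamma(t)).\]
We write $J_{uz}=J_{zu}$ when $M=uz^T$. The Jacobian of $w_Y$ at $x=c$ restricts to $P_YF$, and $w_Y$ vanishes there. Thus \eqref{eq:w} gives $(FP_YF)''+FP_{R(Y,\gamma')\gamma'}F=0$. In other words, \emph{every $J_M$ is a Jacobi field}. Polarizing \eqref{eq:ricc} yields
\begin{equation}\label{eq:Jprime}
g(J_M'(0),Y)=-\tr\big(M(\partial_YP)_X\big).
\end{equation}
Consequently the Wronskian $\omega(J,\tilde J)=g(J',\tilde J)-g(J,\tilde J')$, which is constant along $\gamma$, satisfies
\begin{equation}\label{eq:bracket}
\omega(J_M,J_N)=g([Z_M,Z_N],X).
\end{equation}
Our aim is to show that it vanishes.

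Fix $\theta$ and put $T(X)=I+P_X$ for $X\in V$. By \eqref{eq:J1} and Proposition \ref{prop:cont}, for a coordinate field $Y$ the matrix $TP_YT$ is rational and regular on $\hat\Theta_\theta$. So $P$ continues to $\hat\Theta_\theta\setminus\{\det T=0\}$, and so do \eqref{eq:ricc}--\eqref{eq:bracket} and the Jacobi property.

The fields $\Xi$ of \eqref{eq:divfree}, and hence the $a_\alpha Y$, vanish at $c$. For $X\in\hat\Theta_\theta$, the Jacobian of \eqref{eq:Xi} at $c$ therefore shows that the range of $(\partial_YP)_X+P_XP_Y+P_{H(X)Y}$ lies in that of $T(X)$. With \eqref{eq:Jprime}, this gives
\begin{equation}\label{eq:zero}
J_{eu}'(0)=(H(X)-I)J_{eu}(0)\qquad\text{for }e\in\ker T(X),\ u\in\bR^m.
\end{equation}
By \eqref{eq:J1}, the regular matrix $TP_YT$ annihilates $\ker T$.

Call a tangent vector $X$, of $\Theta$ or of a continuation, \emph{generic} if the space of matrices commuting with $P_X$ has the least possible dimension. This is a Zariski open condition, and the eigenvalue multiplicities are locally constant where it holds. Call $X\in T_\theta\Theta$ \emph{good} if it is generic, $P_X$ is invertible, and $-X/\lambda\in\hat\Theta_\theta$ for every eigenvalue $\lambda$ of $P_X$.

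\begin{proposition}\label{prop:good}
Almost every $X\in T\Theta$ is good. For every generic $X$, also on a continuation,
\begin{equation}\label{eq:CD}
\omega(J_{eu},J_{e'z})=0\qquad\text{if $e,e'$ lie in the same eigenspace of $P_X$ and $u,z\in\bR^m$.}
\end{equation}
\end{proposition}
\begin{proof}
Along a geodesic $\gamma$ of $\Theta$, let $\cL(t)$ be the space of Jacobi fields vanishing at $t$. For each $s$, it is given by
\[(t-s)J'(s)=\big(H_{\gamma(s)}((t-s)\gamma'(s))-I\big)J(s).\]
So $\cL$ extends to a rational curve of Lagrangian subspaces, defined for all real $t$. The operator on the right can have a pole at $t$ only if a nonzero member of $\cL(t)$ vanishes at $s$. For fixed $t$ such times $s$ are isolated, as for any Lagrangian family of Jacobi fields. On the other hand, the zeros $t$ of $\det(I+(t-s)P_{\gamma'(s)})$ do not depend on $s$.

By Fubini's theorem, for almost every $X$ no zero of $\det T(tX)$ is a pole of $t\mapsto H(tX)$. Also, almost every line through $0$ avoids the common zeros of the numerators and the reduced denominator of $H$, which have codimension at least two. Since $P_E=I$, almost every $P_X$ is invertible. This proves the first claim.

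For good $X$, apply \eqref{eq:zero} to $-X/\lambda$. Since $H$ is symmetric and \eqref{eq:bracket} is linear in $X$, we obtain \eqref{eq:CD}. For fixed $u,z$, view its left side as a matrix in $(e,e')$. Then \eqref{eq:CD} says that the orthogonal projection of this matrix onto the commutant of $P_X$ is zero. That projection is rational, and regular at generic vectors. So the identity continues.
\end{proof}

\subsection{Walls}
Let $X\in T_\theta\Theta$ be good, let $\lambda$ be an eigenvalue of $P_X$, and put $q=-X/\lambda\in\hat\Theta_\theta$. Near $q$, the eigenvalue $\tau$ of $T$ that vanishes at $q$ is analytic, of constant multiplicity $\kappa$, and has nonzero radial derivative. We call the hypersurface $\cW=\{\tau=0\}$ a \emph{wall}. All that follows applies equally to the points of $\cW$ near $q$.

Let $r$ be the signed distance to $\cW$ in the continued metric. Put $\nu=\grad r$ and $p_\nu=g(p,\nu)$. Let $\Pi$ be the orthogonal projection onto $\ker T$ on $\cW$, extended to be constant along normal geodesics.

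\begin{proposition}\label{prop:wall}
The wall is totally geodesic, and $P=\frac{dr}{r}\Pi+P^0$ with $P^0$ analytic near $q$. For $p\in T_q\hat\Theta_\theta$ put
\[B_p=(I-\Pi)P^0_p(I-\Pi),\qquad s_p=(I-\Pi)P^0_p\Pi.\]
Then $\partial_p\Pi=-s_p-s_p^T$, so that $s_\nu=0$. If $p_\nu\neq0$, then along $\gamma(t)=\exp_q(tp)$ we have $P_{\gamma'}=F'F^{-1}$ with
\begin{equation}\label{eq:Fwall}
F(t)=t\Pi+(I-\Pi)+tB_p.
\end{equation}
\end{proposition}
\begin{proof}
The matrix $T^{-1}$ has a simple pole along $\cW$, with residue supported on $\ker T$. Since $TP_YT$ annihilates $\ker T$, the matrix $rP_Y$ is analytic. Let $C_Y$ be its value on $\cW$. The terms of order $r^{-2}$ in \eqref{eq:ricc} give $C_Y^2=dr(Y)C_Y$. As $C_Y$ is symmetric, it vanishes for $Y$ tangent to $\cW$. The formula $P_{\gamma'}=P_X(I+tP_X)^{-1}$ on rays from the origin then gives $C_Y=dr(Y)\Pi$.

Along $\exp_q(tp)$ we obtain
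\[P_{\gamma'(t)}=\frac{\Pi}{t}+\Big(\frac{\Hess r(p,p)}{2p_\nu}\Pi+\partial_p\Pi+P_p^0\Big)+O(t).\]
A symmetric solution of $P'=-P^2$ has constant eigenspaces, with eigenvalues $1/(t-t_0)$ or $0$. So $\Pi$ annihilates the bracket. Note that $\partial_p\Pi$ is off-diagonal with respect to $\ran\Pi\oplus\ker\Pi$. The off-diagonal blocks give the formula for $\partial_p\Pi$. The block on $\ker\Pi$ is $B_p$, which gives \eqref{eq:Fwall}. The block on $\ran\Pi$ gives $\Hess r(p,p)\Pi=-2p_\nu\Pi P^0_p\Pi$. Letting $p_\nu\to0$ shows that $\cW$ is totally geodesic.
\end{proof}

Along $\exp_q(tp)$, we define $J_M$ using \eqref{eq:Fwall}. This only relabels the Jacobi fields based at $\gamma(t_0)$, by the matrix $F(t_0)$, which preserves the eigenspaces of $P_{\gamma'}$. For a unit vector $e\in\ran\Pi$ and $u\in\ker\Pi$, define $\zeta=\zeta(e,u)\perp\nu$ by $g(\zeta,Y)=\langle u,s_Ye\rangle$. Put
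\[\Omega_\zeta p=p_\nu\zeta-g(\zeta,p)\nu.\]
Insert $r=tp_\nu+O(t^2)$ and $\Pi(\gamma(t))=\Pi-t(s_p+s_p^T)+O(t^2)$ into $FP_YF$. This gives
\begin{equation}\label{eq:init}
g(J_M(0),Y)=\tr(MB_Y),\qquad J_{ee}'(0)=\frac{\nu}{p_\nu},\qquad J_{eu}'(0)=\frac{\Omega_\zeta p}{p_\nu}.
\end{equation}
In particular $J_{ee}(0)=J_{eu}(0)=0$, and
\begin{equation}\label{eq:wr}
p_\nu\,\omega(J_{ee},J_M)=\tr(MB_\nu),\qquad p_\nu\,\omega(J_{eu},J_M)=\tr(MB_{\Omega_\zeta p}).
\end{equation}

\begin{proposition}\label{prop:Bnu}
We have $B_\nu=0$.
\end{proposition}
\begin{proof}
Let $O$ be the set of $p$ with $p_\nu\neq0$ whose geodesic has generic velocity. It is open, and it contains the direction of the ray from the origin. Let $\cE_q$ be the span of $\ran\Pi$ and of all vectors $B_p^js_Ye$, with $j\geq0$ and arbitrary $p,Y$. By polynomiality, it suffices to take $p\in O$. We show that $B_\nu$ annihilates $\cE_q$, and then that $\cE_q=\bR^m$.

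\emph{Step 1.} Let $p\in O$, and let $K\subset\ker\Pi$ be an eigenspace of $B_p|_{\ker\Pi}$. Take $u\in K$ and $\zeta=\zeta(e,u)$. By \eqref{eq:CD}, $\omega(J_{ue},J_{u'z})=0$ for $u'\in K$ and all $z$. By \eqref{eq:wr}, this means $B_{\Omega_\zeta p}K=0$. So for small $\varepsilon$, the space $K$ is also an eigenspace for $p+\varepsilon\Omega_\zeta p\in O$. Repeating the argument there gives $B_{\Omega_\zeta^2p}K=0$. If $\zeta\neq0$, the vectors $\Omega_\zeta p$ and $\Omega_\zeta^2p$ span the plane of $\nu$ and $\zeta$. Hence
\begin{equation}\label{eq:alt}
\zeta(e,u)\neq0,\ u\in K\quad\Longrightarrow\quad B_\nu K=B_{\zeta(e,u)}K=0.
\end{equation}
Thus each $K$ is either orthogonal to all $s_Ye$ or annihilated by $B_\nu$. It follows that $B_\nu\cE_q=0$.

\emph{Step 2.} Let $\cE$ be the span of the spaces $\ran\Pi(q')$ for $q'\in\cW$ near $q$. By analyticity, any smaller open piece of $\cW$ gives the same span. We claim that $\cE=\cE_q$.

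For $y\notin\cW$ near $q$, formula \eqref{eq:Fwall} at $q'$ gives $(I+P_{\log_yq'})\Pi(q')=0$. Multiply on the left by $I-\Pi(y)$, which removes the pole, and let $y\to q$. With $Y=\log_qq'\in T_q\cW$, we get $(I-\Pi)(I+P_Y^0)\Pi(q')=0$. Counting dimensions,
\[\ran\Pi(q')=\{e-(I+B_Y)^{-1}s_Ye:\ e\in\ran\Pi\}.\]
So $\cE$ is spanned by $\ran\Pi$ and the vectors $B_Y^js_Ye$ with $Y\in T_q\cW$. In particular $\cE\subset\cE_q$.

Conversely, let $p\in O$ have tangential part $Y$. By Step 1 and $s_\nu=0$, we have $B_p^js_pe=B_Y^js_Ye\in\cE$. Hence $\Pi_Ks_pe\in\cE$, where $\Pi_K$ is the projection onto any eigenspace $K$ as above. For $u\in K$, \eqref{eq:alt} allows us to replace $p$ by $p+\varepsilon\zeta(e,u)$ without changing $K$. Hence $\Pi_Ks_{\zeta(e,u)}e\in\cE$. For the linear map $b:Y\mapsto\Pi_Ks_Ye$ we have $\zeta(e,u)=b^*u$, so $\ran b=\ran bb^*\subset\cE$. Summing over $K$ gives $B_p^js_Ye\in\cE$ for all $Y$, which proves the claim.

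\emph{Step 3.} Let $y=\exp_q(tp)\notin\cW$. If $z\in\ker\Pi$ is orthogonal to all $s_Ye$, then $J_{ez}\equiv0$ by \eqref{eq:init}. So, for every tangent vector $Y'$ at $y$,
\[P_{Y'}e\in\ran\Pi+(I+tB_p)^{-1}\{s_Ye:\ Y\in T_q\hat\Theta_\theta\}\subset\cE.\]
Keep $y$ fixed and let $q$ vary in $\cW$. This shows that $P_{Y'}\cE\subset\cE$ on an open set of points $y$, and hence on $\Theta$ by rationality. The minimal choice of $\bR^m$ forces $\cE=\bR^m$.
\end{proof}

\begin{proposition}\label{prop:commute}
All the vector fields $Z_M$ commute.
\end{proposition}
\begin{proof}
Let $X$ be good. Along its ray, each Wronskian is a rational function of $t$ that is constant near $0$. It can therefore be evaluated at any wall. By \eqref{eq:wr} and Proposition \ref{prop:Bnu}, $\omega(J_{ee},J_M)=0$ for every eigenvector $e$ of $P_X$. Hence $\omega(J_{P_X},J_M)=0$. This identity holds for almost every $X$, so it holds for all $X$, also on the continuations.

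Apply it at $\exp_q(tp)$. In the labelling \eqref{eq:Fwall}, the matrix $P_{\gamma'(t)}$ corresponds to $t^{-3}\Pi+B_p(I+tB_p)^{-3}$. Pair with $J_{eu}$, use \eqref{eq:wr} and $B_\nu=0$, and let $t\to0$. We get $\tr(B_pB_\zeta)=0$ whenever $p_\nu\neq0$, and so for all $p$. Taking $p=\zeta$ gives $B_\zeta=0$.

Both expressions in \eqref{eq:wr} now vanish. Thus, for good $X$, we have $\omega(J_{ez},J_M)=0$ for every eigenvector $e$ of $P_X$ and every $z$. The eigenvectors span $\bR^m$, and \eqref{eq:bracket} finishes the proof.
\end{proof}

\subsection{The metric tensor}
\begin{proposition}\label{prop:jordan}
There is a simple Jordan algebra $\cJ\subset\Sym(m)$ and a local isometry $\Sigma:\Theta\to\cJ_+$.
\end{proposition}
\begin{proof}
\emph{The algebra.} Let $\cD=(\ker P)^\perp$ be the span of the $Z_M$, and consider a point where its dimension is maximal. Suppose that $Z_M=0$ there. Along any geodesic from this point, $J_M'(0)\perp\cD$, because the Wronskians vanish. If $J_M'(0)\neq0$, the vector $J_M(t)/t$ would raise the dimension of $\cD$ at nearby points. So $J_M'(0)=0$. By \eqref{eq:Jprime}, every $(\partial_YP)_X$ lies in $\cJ:=P(T_\theta\Theta)$. Hence $\cJ$ is locally constant, and by rationality $P$ takes its values in $\cJ$ everywhere. This space contains $P_E=I$, and it is closed under squaring by \eqref{eq:ricc}. It has no proper invariant subspace, so it is simple.

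\emph{The coordinate.} Define $\Gamma:\cJ\to\cJ$ by $\Gamma M=P_{Z_M}$. Then $\langle\Gamma M,N\rangle=g(Z_M,Z_N)$, so $\Gamma$ is positive definite where $\dim\cD$ is maximal. By \eqref{eq:ricc}, the Lie derivative of $g$ along $Z_M$ is $-2\langle L_MP_X,P_Y\rangle$. Since the $Z_M$ commute, their flows preserve $\cD^\perp$, and $Z_M\Gamma=-2\Gamma L_M\Gamma$ for $M\in\cJ$. Put
\[\Sigma=\Gamma^{-1}I,\qquad h=\Gamma^{-1}-L_\Sigma.\]
Then $Z_M\Sigma=2M$, $Z_Mh=0$ and $hI=0$. On each leaf of $\cD$, the matrix $\Sigma$ is thus a local coordinate, and the symmetric operator $h$ is constant.

\emph{Vanishing of $h$.} We work on an open set near a wall, where $r\neq0$ and $\Gamma$ is invertible. Along a normal geodesic, \eqref{eq:Fwall} gives $P_\nu=\Pi/r$, and \eqref{eq:init} gives $r^2Z_\Pi=J_\Pi=\kappa r\nu$. Therefore $\Pi\in\cJ$, $\nu\in\cD$, and
\begin{equation}\label{eq:eigen}
(L_\Sigma+h)\Pi=\frac{r^2}{\kappa}\,\Pi.
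\end{equation}
Let $\cJ_0,\cJ_{1/2},\cJ_1$ be the eigenspaces of $L_\Pi$. On a leaf, regard $\Pi$ as a function of $\Sigma$. Its differential takes values in $\cJ_{1/2}$. By \eqref{eq:eigen}, the kernel of the differential lies in $\cJ_0\oplus\bR\Pi$. Counting dimensions, $\cJ_1=\bR\Pi$ and the differential is onto $\cJ_{1/2}$. So on each leaf, $\Pi$ runs through an open set of primitive idempotents.

By \eqref{eq:eigen}, $h\Pi$ has no component in $\cJ_0$. By analyticity the same holds for every primitive idempotent. For a spectral decomposition $M=\sum\lambda_ic_i$ we obtain
\[\langle hM,M\rangle=\sum\lambda_i^2\langle hc_i,c_i\rangle=\sum\lambda_i^2\langle hc_i,I\rangle=0.\]
Thus $h=0$.

\emph{The differential of $\Sigma$.} Extend a vector $X\in\cD^\perp$ along its leaf by the flows of the $Z_M$. It stays in $\cD^\perp$, and $d\Sigma(X)$ is constant. Since $\nu\in\cD$, we have $dr(X)=0$. Differentiating \eqref{eq:eigen} and pairing with $\Pi$ gives $\langle d\Sigma(X),\Pi\rangle=0$. The idempotents $\Pi$ on the leaf span $\cJ$, so $d\Sigma(X)=0$. Together with $Z_M\Sigma=2M$, this proves
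\begin{equation}\label{eq:dSigma}
\Gamma^{-1}=L_\Sigma,\qquad d\Sigma(X)=P_X\Sigma+\Sigma P_X\quad\text{for all }X.
\end{equation}
These rational identities hold on a dense subset of $\Theta$, where $\Sigma>0$ because $\Gamma>0$. The matrix $\Lambda=\Gamma I=\Sigma^{-1}$ is smooth on all of $\Theta$ and solves $d\Lambda=-P\Lambda-\Lambda P$. So it is positive definite everywhere, and \eqref{eq:dSigma} holds on $\Theta$.

\emph{The isometry.} The matrix $K_{YX}=(\partial_YP)_X+P_XP_Y$ is antisymmetric in $X,Y$ by \eqref{eq:ricc}. Differentiating \eqref{eq:dSigma} and using the symmetry of $\Hess\Sigma$ shows that $K_{YX}\Sigma$ is a skew matrix. For $\tilde g(X,X)=\tr(P_X\Sigma P_X)$ it follows that
\[(\partial_Y\tilde g)(X,X)=2\tr(K_{YX}\Sigma P_X)=0.\]
So $\ker\tilde g=\ker P$ is parallel, and it is zero by irreducibility. Then $\Gamma^{-1}=L_\Sigma$ says that $g=\tilde g$. By \eqref{eq:gauss} and \eqref{eq:dSigma}, $\Sigma$ is a local isometry onto an open subset of $\cJ_+$.
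\end{proof}

We now drop the assumption of irreducibility.

\begin{theorem}\label{thm:main}
Let a totally geodesic model on $\bR^n$ satisfy Assumption \ref{as:reg}. Suppose that it has a centre, as is the case when every density is centrally symmetric. Then each point of $(\Theta,g)$ has a neighborhood isometric to an open subset of
\[\bR^k\times\cJ^1_+\times\dots\times\cJ^l_+,\]
where $k,l\geq0$, the $\cJ^j\subset\Sym(m_j)$ are simple Jordan algebras of rank at least two, and $m_1+\dots+m_l\leq n$. In particular, \eqref{eq:bures} holds locally, with $\Sigma$ in the direct sum of the $\cJ^j$. Conversely, each such product is a totally geodesic Gaussian model on $\bR^{k+m_1+\dots+m_l}$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:jordan} to each irreducible slice through the given point. The rank is at least two because the slice is not flat.

For the bound on the $m_j$, let $E_j$ be the component of $E$ in the $j$th factor, and put $\bar P_X=S_X(c(\theta))$. By Proposition \ref{prop:radial}, $Q_j:=\bar P_{E_j}$ is an orthogonal projection of constant rank at least $m_j$. By \eqref{eq:lines}, $(\partial_X\bar P)_X=-\bar P_X^2$. Polarize this in $E_i,E_j$ with $i\neq j$, use $\partial_{E_i}E_j=0$, and take traces. We obtain $\tr(Q_iQ_j)=0$, so the ranges of the $Q_j$ are mutually orthogonal.

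Formula \eqref{eq:bures} is the distance formula for Gaussians \cite{Gelbrich,BJL}. For the converse, take the Gaussians with mean $(\mu,0)$ and covariance $I_k\oplus\Sigma_1\oplus\dots\oplus\Sigma_l$.
\end{proof}

\begin{remark}
The simple algebras that occur are the real symmetric, complex Hermitian and quaternionic Hermitian matrices, and the spin factors \cite{FK}. However many parameters the model has, its curved factors have total dimension at most $n(n+1)/2$.
\end{remark}

\subsection{Rank at least three}
In higher rank the metric also determines the form of the transport maps. The next theorem needs no centre, and it applies to each slice of rank at least three in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:affine}
Let a totally geodesic model on $\bR^n$ satisfy Assumption \ref{as:reg}. Suppose that $\Theta$ is isometric to a small ball in $\cJ_+$, where $\cJ$ is simple of rank at least three. Then there are a point $c$ and an injective linear map $\sigma:\cJ\to\Sym(n)$, with $\sigma(S^2)=\sigma(S)^2$, such that the tangent vector $\dot\Sigma=S\Sigma+\Sigma S$ has velocity field $\sigma(S)(x-c)$. Hence the optimal maps are affine. If $\cJ=\Sym(n)$, the densities are elliptical.
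\end{theorem}
\begin{proof}
We label tangent vectors by $S\in\cJ$.

\emph{Step 1.} The cone of a spin factor is irreducible. Indeed, in a Gaussian model $A_{XY}$ is a linear field with skew part $\frac12[S_Y,S_X]$. By \eqref{eq:otto}, a flat plane consists of commuting matrices. So the cone is not flat, and in a parallel splitting one summand would be the line of the unit. That line is spanned by $E$, and it is not parallel.

Write $\Sigma=\sum\lambda_ic_i$. The matrices of $\Theta$ in $\Sigma+\cJ_{ij}$ form a totally geodesic submodel, which is irreducible by the above. The mean of $\rho_\theta$ is affine along geodesics, so it is constant on these submodels. Their tangent spaces span $\cJ$, so the mean is constant on $\Theta$. We take it to be $c=0$; then every $v_S$ has mean zero.

On an irreducible manifold, the equation $\partial_XE=X$ has at most one solution. So the radial field of the submodel is $c_i+c_j$, and $v_{c_i+c_j}$ is linear in $x$ by Proposition \ref{prop:radial}. Since the rank is at least three, each $c_i$ is a combination of such sums. Hence, at the point $\Sigma$, the field $v_S$ with $S=\Sigma$ is linear.

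\emph{Step 2.} For $M\in\Sym(n)$, put $\varphi_M(\theta)=\int\langle Mx,x\rangle\rho_\theta\,dx$. We claim that $\varphi_M$ is an affine function of $\Sigma$. It is a polynomial of degree at most two in normal coordinates at every point. The map $T\mapsto T\Sigma_0T$, $T\in\cJ_+$, gives global analytic normal coordinates on $\cJ_+$. So $\varphi_M$ extends to $\cJ_+$ with the same property. At $\Sigma_0=I$ write
\[\varphi_M(T^2)=\varphi_0+\varphi_1(T)+\varphi_2(T,T),\]
with $\varphi_1$ linear and $\varphi_2$ symmetric bilinear.

Fix a frame $(c_i)$ and consider $T=T'+\sum_{i\geq3}t_ic_i$ with $T'\in\cJ_{12}$. These points form a totally geodesic product of an irreducible cone and a flat factor. The derivative of $\varphi_M$ in $t_3$ is affine along the geodesics of the first factor, hence constant on it. So $\varphi_2(c_1,c_3)=0$, and likewise for any two distinct indices. By the spectral theorem, $\varphi_2(T,T)=\varphi_2(T^2,I)$, which is linear in $\Sigma$.

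The remaining term $\varphi_1(\Sigma^{1/2})$ is then a polynomial in each chart $T\mapsto T\Sigma_0T$, and it is homogeneous of degree one in $T$. So it is affine along geodesics. As with the mean, it is constant, and hence zero. This proves the claim.

\emph{Step 3.} Write $\varphi_M=\tr(\psi(M)\Sigma)+\mathrm{const}$ with $\psi(M)\in\cJ$. Differentiation shows that $v_{\psi(M)}$ is the orthogonal projection of $Mx$ onto $\{v_S\}$. Therefore
\[\int|Mx-v_{\psi(M)}|^2\rho_\theta\,dx=\varphi_{M^2}-\tr(\psi(M)^2\Sigma).\]
This is a nonnegative affine function of $\Sigma$ on an open set. If it vanishes at one point, it vanishes identically. So the space of those $M$ for which $Mx$ is a velocity field is independent of $\theta$. The map $\psi$ is injective on this space. By Step 1, its image contains every $\Sigma\in\Theta$, so it is all of $\cJ$. Let $\sigma$ be the inverse map. Differentiating the second identity in \eqref{eq:lines} at $t=0$ gives $\sigma(S^2)=\sigma(S)^2$.

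If $\cJ=\Sym(n)$, then $\sigma$ is an automorphism, and we may take it to be the identity. The fields $A_{XY}$ are then those of the Gaussian model: $A_{XY}=Kx$ with $K\Sigma$ skew. Their skew parts $\frac12[S_Y,S_X]$ span all skew matrices. So they span the Lie algebra of the group preserving $x^T\Sigma^{-1}x$. Since $\nabla\cdot(\rho_\theta A_{XY})=0$, the density is a function of $x^T\Sigma^{-1}x$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Models with a centre}
Central symmetry is one of several sources of a centre. If the optimal maps are affine, the mean is a centre. If all densities are invariant under a subgroup of $O(n)$ that fixes no nonzero vector, the origin is a centre. If the metric is flat, then $A=0$ by \eqref{eq:otto}. The equation $dc(X)=v_X(c)$ is then integrable, and every point extends locally to a centre. Products of models with a centre have a centre. In particular, the hypothesis covers the elliptical families, the flat families and their products.

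\subsection{A non-Gaussian metric on an annulus}
We construct a totally geodesic family of smooth, centrally symmetric densities in the plane whose metric is not on the list of Theorem \ref{thm:main}. The densities are supported in annuli, and they vanish near the point of symmetry.

Consider real functions $a_1,b_1,a_3,b_3$ of $s$. Put $U=a_1^2-9b_3^2$ and $\tilde U=9a_3^2-b_1^2$, and solve
\[a_1'=b_1U,\qquad b_1'=a_1\tilde U,\qquad a_3'=-3b_3\tilde U,\qquad b_3'=-3a_3U.\]
As initial values, take $a_1=b_1=1$, $a_3^2=1+\sqrt8/3$ and $a_3b_3=-1/3$. Then $U,\tilde U>0$ for small $s$. Direct differentiation shows that $a_1b_1+3a_3b_3=0$ for all $s$, and then that $a_1^2+b_1^2=a_3^2+b_3^2=:N(s)$.

For $j=1,3$ put $z_j=(a_j,-ib_j)e^{ij\phi}\in\bC^2$. For $w=(w_1,w_3)\in\bC^2$ define
\[x_w(s,\phi)=\operatorname{Re}(w_1z_1+w_3z_3)\in\bR^2.\]
At $w=(1,0)$ this parametrizes strictly nested ellipses. So for $w$ near $(1,0)$ it embeds an annulus $|s|\leq\varepsilon$. Let $\rho_w$ be the image of a smooth probability density $\chi(s)\,ds\,d\phi$ supported in $|s|<\varepsilon$. It is centrally symmetric. It depends only on the orbit of $w$ under the circle action $(e^{it}w_1,e^{3it}w_3)$.

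With the bilinear dot product, the differential equations give
\[z_1\cdot dz_3=\tfrac34\,d(z_1\cdot z_3),\qquad\bar z_1\cdot dz_3=\tfrac32\,d(\bar z_1\cdot z_3),\qquad\bar z_j\cdot dz_j=\tfrac12\,dN+ijN\,d\phi.\]
The forms $z_j\cdot dz_j$ are exact as well. Hence $x_{\dot w}\cdot dx_w$ is exact whenever $\dot w$ is orthogonal to the orbit of $w$. For such $\dot w$, we have $x_{w+\dot w}\circ x_w^{-1}=\mathrm{id}+\nabla\Phi$. Cut $\Phi$ off outside the support of $\rho_w$. If $\dot w$ is small, the map is then the gradient of a convex function, so it is optimal. This yields $W_2(\rho_w,\rho_{w+\dot w})^2=C|\dot w|^2$, with $C$ independent of $w$.

The family is therefore totally geodesic, and up to scale its metric is the quotient metric of $\bC^2$ by the circle action. This is the cone over
\[dt^2+\frac{\sin^2t\cos^2t}{\cos^2t+9\sin^2t}\,d\phi^2,\]
whose curvature at $t=0$ is $28$. The only non-flat three-dimensional metric in Theorem \ref{thm:main} is that of $\Sym(2)_+$, which is a cone over a surface of curvature $4$. The radial field of an irreducible cone is unique, so the two metrics are not locally isometric near $w=(1,0)$.

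\section{Discussion}\label{sec:disc}
We have determined the local metric tensors of the totally geodesic models that satisfy Assumption \ref{as:reg} and have a centre. All of them are Gaussian. In suitable parameters, the natural gradient of such a model is obtained from the Euclidean one by the Gaussian formula, and its geodesics are given by \eqref{eq:gauss}.

We have not proved that every totally geodesic model satisfying Assumption \ref{as:reg} has a centre, and we know no counterexample. This is the only step missing from a classification of the metrics without symmetry. The example on the annulus shows that an argument for it must be global in the sample space.

Theorem \ref{thm:affine} describes the transport maps along factors of rank at least three. Along flat factors and spin factors, we have determined the metric but have not classified the densities that carry it.

\end{document}
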